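# Uniform convergence of constrained $L^p$ spectral estimates: the Lipschitz threshold and the exact rate

Claude

*Autonomous unpublished manuscript*

A nonnegative density $x$ on the circle may be estimated from its trigonometric moments of order at most $n$ by the nonnegative function of least $L^p$ norm with the same moments, where $1<p<\infty$. These estimates are known to converge in $L^p$. We study their uniform convergence, allowing $x$ to vanish on an arbitrary closed set. They converge uniformly whenever $x$ is Lipschitz. Over densities with $0\le x\le1$ and Lipschitz constant at most 1, the largest error has exact order $n^{-\min(p,2)/(p+1)}$ as $n\to\infty$. Thus $p=2$ is the unique best exponent for this class, with rate $n^{-2/3}$. No weaker Hölder condition suffices. On the nonnegative part of the unit ball of $W^{1,s}$, $s<\infty$, the estimates can be exponentially large in $n$. There is also a density with a single zero, Hölder continuous of every order less than 1, whose estimates are not uniformly bounded.

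*AMS Subject Classifications:* Primary 90C25, 42A70; Secondary 41A29, 41A25, 30E20.

*Key words:* Convex programming, duality, spectral estimation, constrained approximation, moment problem, uniform convergence.

## Introduction

Spectral estimation is one of the principal explicit models in the partially finite duality theory of Borwein and Lewis (1992). Let $\mathcal T_n$ denote the real trigonometric polynomials of degree at most $n$, and fix $1<p<\infty$, with $1/p+1/q=1$. Given the moments of an unknown $2\pi$-periodic density $x\ge0$, we solve

$$
\begin{array}{lll}
(\mathrm{SEP}_n)&\inf&(1/p)\|y\|_p^p\\
&\text{subject to}&\displaystyle\int_{-\pi}^{\pi}(y-x)Y=0\quad\text{for all }Y\in\mathcal T_n,\\
&&y\ge0,\quad y\in L^p[-\pi,\pi].
\end{array}
$$

We call the unique solution $x_n$ the *estimate* of $x$. The method goes back to Goodrich and Steinhardt (1986) and Ben-Tal, Borwein and Teboulle (1988). Duality shows that $x_n=(P^+)^{q-1}$, where $P\in\mathcal T_n$ solves an unconstrained convex problem.

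This tells us how to compute $x_n$, but not whether its values, and in particular its peaks, can be trusted. Borwein and Lewis (1991a) proved that $x_n\to x$ in $L^p$, which leaves room for tall, narrow peaks where $x$ has none. Uniform convergence theorems for moment estimates were obtained by Borwein and Lewis (1991b) for the Boltzmann–Shannon entropy, and by Borwein and Huang (1994) for entropies of Fermi–Dirac type; see also Barron and Sheu (1991). The usual argument bounds the supremum of a polynomial by an integral norm, and is suited to smooth densities which stay away from the bounds. Near a zero of $x$, where the constraint is needed, the available integral estimate gives almost no control of $P$. Henrion, Lasserre and Mevissen (2014) consider related nonnegativity constraints as a means of reducing overshoot.

We prove two theorems. Let $\mathcal L$ be the set of $2\pi$-periodic functions $x$ with $0\le x\le1$ and $|x(t)-x(t')|\le|t-t'|$.

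**Theorem A.** *For each $1<p<\infty$ there are constants $c,C>0$ such that, for all sufficiently large $n$,*

$$
c\,n^{-\min(p,2)/(p+1)}\ \le\ \sup_{x\in\mathcal L}\|x_n-x\|_\infty\ \le\ C\,n^{-\min(p,2)/(p+1)} .
$$

*In particular $x_n\to x$ uniformly for every nonnegative periodic Lipschitz function $x$.*

**Theorem B.** *Let $1<p<\infty$.*

(i) *For each $1\le s<\infty$ there is $c>0$ such that, for every sufficiently large $n$, some periodic $x\ge0$ with $\|x\|_\infty+\|x'\|_s\le1$ satisfies $\|x_n\|_\infty\ge e^{cn}$.*

(ii) *Suppose $A_n\ge1$ and $\log A_n=o(n)$. There is a periodic $x\ge0$, belonging to $W^{1,s}$ for all $s<\infty$ and having exactly one zero in each period, such that*

$$\limsup_{n\to\infty}\|x_n\|_\infty/A_n=\infty .$$

Since $W^{1,s}\subset C^{1-1/s}$, Lipschitz continuity is the exact threshold for uniform convergence on the Hölder scale. To our knowledge, neither this threshold nor the rate has been determined before for any $1<p<\infty$.

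For comparison, take $p=2$ and drop the constraint $y\ge0$. The solution is then the Fourier partial sum, whose error on $\mathcal L$ is $O(n^{-1}\log n)$, and which converges uniformly under any Hölder condition. For a strictly positive Hölder density it therefore coincides with $x_n$ for large $n$. Theorem B shows that one zero is enough to destroy this behaviour.

Section 1 derives an integral estimate from the dual problem. In Section 2 we use the moment constraints to bound the dual solution in the complex plane, near a point of maximal error. Section 3 turns these bounds into the upper estimate of Theorem A. In Section 4 we construct spurious peaks, which give the lower estimate and Theorem B.

Two of our devices are adapted from the theory of orthogonal polynomials. Testing against difference quotients is the classical route to functions of the second kind (Szegő, 1975). Testing against their derivatives underlies the ladder relations (see Chen and Ismail, 1997).

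## 1. The dual problem

Integrals without limits are over $[-\pi,\pi]$, and $s^\pm=\max(\pm s,0)$. In Sections 1–3, $u\lesssim v$ means $u\le Cv$ with $C$ depending only on $p$, and $u\asymp v$ means $u\lesssim v\lesssim u$. Put

$$
\varphi(s)=(s^+)^{q-1},\qquad \Psi(s)=(s^+)^q/q .
$$

The dual problem, written as a minimization, is

$$
(\mathrm{DSEP}_n)\qquad \text{minimize}\ \int(\Psi(Y)-xY)\quad\text{subject to}\ Y\in\mathcal T_n .
$$

**Proposition 1.1.** *Let $x\ge0$ be continuous and not identically zero.*

(i) $(\mathrm{DSEP}_n)$ *has a solution $P$, and $x_n=\varphi(P)$.*

(ii) *If $P\in\mathcal T_n$ and $\varphi(P)-x\perp\mathcal T_n$, then $x_n=\varphi(P)$.*

(iii) *For fixed $n$, the map $x\mapsto x_n$ is positively homogeneous and is continuous at $x$ in the uniform norm.*

**Proof.** Part (i) is Theorem 7.10 together with Example 7.7 of Borwein and Lewis (1992). For (ii), integrate the inequality $y^p/p\ge yP-\Psi(P)$. Equality holds for $y=\varphi(P)$, and $\int yP$ is the same for all feasible $y$.

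Homogeneity is clear. Suppose $x^i\to x$ uniformly, with dual solutions $P^i$. Comparison with $Y=0$ gives

$$\int\Psi(P^i)+\int x^i(P^i)^-\le\int x^i(P^i)^+ .$$

Hence $\|(P^i)^+\|_q$ is bounded, and then so is $\int x^i|P^i|$. For large $i$ the $x^i$ have a positive lower bound on a fixed interval, so $(P^i)$ is bounded in $\mathcal T_n$. Every cluster point satisfies the hypothesis of (ii). $\square$

For $a,s\ge0$ define $m(a,s)=(a+s)^{p-2}s$, with $m(0,0)=0$, and set $\theta=\min(1,p-1)$. The derivative of $\log m$ with respect to $\log s$ lies between $\theta$ and $\max(1,p-1)$. Thus $m$ increases with $s$, and

$$
m(a,2s)\lesssim m(a,s),\qquad m(a,s')\le(s'/s)^\theta m(a,s)\quad(0<s'\le s). \tag{1.1}
$$

For $u,v\ge0$ and real $s$, Taylor's formula gives

$$
|u^{p-1}-v^{p-1}|\asymp m(u,|u-v|), \tag{1.2}
$$

$$
D(u,s):=\frac{u^p}{p}-us+\Psi(s)\asymp|u-\varphi(s)|\,m\bigl(u,|u-\varphi(s)|\bigr)+us^- . \tag{1.3}
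$$

From now on we write

$$
\varepsilon=1/n,\qquad d=n^{-\min(p,2)} .
$$

**Lemma 1.2.** *Let $0\ne x\in\mathcal L$, let $P$ solve $(\mathrm{DSEP}_n)$, and put $g=x_n-x$. There is $Q\in\mathcal T_n$ such that*

$$
|Q-x^{p-1}|+\varepsilon|Q'|+\varepsilon^2|Q''|\lesssim m(x,\varepsilon)\quad\text{everywhere}, \tag{1.4}
$$

*and such that $R=P-Q$ satisfies*

$$
\int\bigl(|gR|+xP^-\bigr)\lesssim d. \tag{1.5}
$$

**Proof.** Choose a kernel $K\in\mathcal T_n$ with $\int K=1$ and

$$|K(t)|+\varepsilon|K'(t)|\lesssim n(1+n|t|)^{-p-3}\qquad(|t|\le\pi).$$

By Poisson summation, $K=(2\pi)^{-1}\sum_j\psi(j/n)e^{ijt}$ will do, where $\psi$ is smooth, even and supported in $(-1,1)$, with $\psi(0)=1$. Let $y=(x+\varepsilon)^{p-1}$ and $Q=K*y$. The Lipschitz condition gives

$$|y'(t-s)|\lesssim(x(t)+\varepsilon)^{p-2}(1+n|s|)^{|p-2|},$$

and $|y-x^{p-1}|\asymp m(x,\varepsilon)$ by (1.2). These imply (1.4).

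By (1.1), (1.2) and (1.4), $|\varphi(Q)-x|\lesssim\varepsilon$. Where $Q<0$ we therefore have $x\lesssim\varepsilon$ and $Q^-\lesssim m(x,\varepsilon)$. So (1.3) gives $D(x,Q)\lesssim\varepsilon m(x,\varepsilon)\lesssim d$. Since $P$ minimizes $\int D(x,Y)$,

$$\int\bigl(|g|\,m(x,|g|)+xP^-\bigr)\lesssim d .$$

Finally,

$$|gR|\lesssim|g|\,m(x,|g|)+xP^-+|g|\,m(x,\varepsilon),$$

and the last term is at most $|g|\,m(x,|g|)+\varepsilon m(x,\varepsilon)$. $\square$

The upper bound of Theorem A says that $\|g\|_\infty^{p+1}\lesssim d$. We must therefore pass from (1.5) to a pointwise bound without losing any factor depending on $n$.

## 2. The Cauchy transform of the error

Let $k(t)=\frac12\cot(t/2)$. For bounded periodic $v$ and $\operatorname{Im}\zeta>0$ define

$$
\mathcal Cv(\zeta)=\frac1\pi\int v(t)k(t-\zeta)\,dt=\lim_{T\to\infty}\frac1\pi\int_{-T}^T\frac{v(t)}{t-\zeta}\,dt .
$$

For real $v$, $\operatorname{Im}\mathcal Cv$ is the Poisson integral of $v$. We write $\Delta_s=\{|\zeta|<s,\ \operatorname{Im}\zeta>0\}$. Double integrals are with respect to area.

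In this section $g$ is any continuous real periodic function with

$$g\perp\mathcal T_n,\qquad g(0)=H=\|g\|_\infty>0,$$

and $f=\mathcal Cg$. If $Y\in\mathcal T_n$, then $(Y(t)-Y(\zeta))k(t-\zeta)$ is a trigonometric polynomial in $t$ of degree at most $n$. Consequently

$$
Yf=\mathcal C(gY)\qquad(Y\in\mathcal T_n). \tag{2.1}
$$

**Definition 2.1.** The *width* $w$ of the peak at $0$ is the least $s>0$ for which $\{t\in[-s,s]\mid g(t)\le H/2\}$ has measure at least $s/6$. Its *mass* is $M=Hw$.

Since $\int g=0$, the value $s=\pi$ qualifies, so $0<w\le\pi$. For $s=w$ the set has measure exactly $w/6$.

**Lemma 2.2.** *There is an absolute constant $c_0\in(0,1)$ with $\operatorname{Im}f(ic_0w)\ge H/4$. Moreover $w\lesssim\varepsilon$.*

**Proof.** The Poisson kernel at $iy$ is a mixture of uniform distributions on intervals $[-s,s]$, and those with $s>w$ have total weight $O(y/w)$. It thus gives $\{g\le H/2\}$ measure at most $\frac1{12}+O(y/w)$. Hence $\operatorname{Im}f(iy)\ge\frac38H-O(Hy/w)$, which proves the first claim.

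By the Bohr–Favard inequality (DeVore and Lorentz, 1993, Chapter 7), $g$ has a primitive bounded by $O(H/n)$. Integration by parts gives $|\operatorname{Im}f(iy)|\lesssim H/(ny)$. Now take $y=c_0w$. $\square$

**Lemma 2.3.** *Suppose $S$ is analytic in the upper half-plane, $|S|\le1$, and $|S(iy_0)|\gtrsim1$. Then for $s\ge y_0$,*

$$
\iint_{\Delta_s}\Bigl(\log\frac1{|S|}+\Bigl|\frac{S'}S\Bigr|\operatorname{Im}\zeta\Bigr)\lesssim\frac{s^3}{y_0}.
$$

**Proof.** The canonical factorization of bounded analytic functions (Garnett, 1981, Chapter II) gives

$$-\log|S(\zeta)|=\gamma\operatorname{Im}\zeta+\int\mathcal G(\zeta,\tau)\,d\mu(\tau),$$

where $\gamma\ge0$ and $\mu$ is a positive measure on the closed half-plane. Here

$$\mathcal G(\zeta,\tau)=\frac1{2\operatorname{Im}\tau}\log\Bigl|\frac{\zeta-\bar\tau}{\zeta-\tau}\Bigr|,$$

with the limiting value $\operatorname{Im}\zeta/|\zeta-\tau|^2$ for real $\tau$. Using $(1-b^2)/2\le\log(1/b)\le(1-b^2)/(2b)$ for $0<b\le1$, and differentiating, we find

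$$
\frac{\operatorname{Im}\zeta}{|\zeta-\bar\tau|^2}\le\mathcal G(\zeta,\tau)\le\frac{\operatorname{Im}\zeta}{|\zeta-\tau||\zeta-\bar\tau|}=|\nabla_\zeta\mathcal G|\operatorname{Im}\zeta .
$$

The lower bound at $\zeta=iy_0$ shows that $\gamma+\int(s+|\tau|)^{-2}d\mu\lesssim1/y_0$. The right-hand side is at most $1/|\zeta-\tau|$, and is $O(s/|\tau|^2)$ on $\Delta_s$ when $|\tau|>2s$. Its integral over $\Delta_s$ is therefore $O(s^3(s+|\tau|)^{-2})$. Integration against $\mu$ completes the proof. $\square$

**Proposition 2.4.** *Let $R\in\mathcal T_n$ satisfy $\int|gR|\lesssim d$. Suppose $0<\rho\le6$, $0<\lambda\le H$, $r:=M/\lambda\le\rho/2$, and*

$$
g(t)\ge-\lambda(1+t^2/\rho^2)\qquad(t\in\mathbb R). \tag{2.2}
$$

*Then, for an absolute constant $c_1\in(0,1)$,*

$$
r|R'(t)|+r^2|R''(t)|\lesssim d/M\qquad(|t|\le c_1r), \tag{2.3}
$$

$$
\iint_{\Delta_\rho}|R'f|\,(\operatorname{Im}\zeta)^2\lesssim d\rho^3/r . \tag{2.4}
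$$

**Proof.** We first factorize $f$. The identity

$$\frac1{t-\zeta}=\frac{t+\zeta}{t^2+\rho^2}+\frac{\zeta^2+\rho^2}{(t^2+\rho^2)(t-\zeta)}$$

gives $f=L+(1+\zeta^2/\rho^2)F$, where $L$ is the real linear polynomial with $L(i\rho)=f(i\rho)$, and

$$F(\zeta)=\frac1\pi\int_{\mathbb R}\frac{g(t)}{1+t^2/\rho^2}\,\frac{dt}{t-\zeta}.$$

By (2.2), $\operatorname{Im}F\ge-\lambda$. Put $\beta=\lambda+|f(i\rho)|$ and $G=F+2i\beta$. Then $\operatorname{Im}G\ge\beta$ and $|F|\le3|G|$. The Schwarz–Pick lemma gives $|G'/G|\le1/\operatorname{Im}\zeta$. Since $|L|\le\beta(1+|\zeta|/\rho)$, the function

$$S=\frac{c\,f}{(1-i\zeta/\rho)^2\,G}$$

satisfies $|S|\le1$ for a suitable absolute $c>0$. On $|\zeta|\le\rho/2$ we have $|G|\lesssim|f|+\beta$. In that region, $|f|\gtrsim\beta$ therefore implies $|S|\gtrsim1$.

We claim that $|S(iy_0)|\gtrsim1$ for some $y_0$ with $r\lesssim y_0\le\rho$.

Suppose first that $|f(i\rho)|\ge\lambda$. If $|f(i\rho/2)|\ge\beta$, take $y_0=\rho/2$. Otherwise

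$$|G(i\rho)|\le2|G(i\rho/2)|\lesssim\beta\le2|f(i\rho)|,$$

and we take $y_0=\rho$.

Suppose next that $|f(i\rho)|<\lambda$, so that $\beta\le2\lambda$. Let $y=r/(32\pi)$. If $y<w$, Lemma 2.2 allows $y_0=c_0w$; note that $w\le r\le\rho/2$. If $y\ge w$, observe that the nonnegative function $\lambda+g/(1+t^2/\rho^2)$ exceeds $H/4$ on a subset of $[-w,w]$ of measure at least $w$. Hence

$$\operatorname{Im}F(iy)\ge\frac M{8\pi y}-\lambda=3\lambda .$$

As $|L(iy)|\le\lambda$, it follows that $|f(iy)|\ge\lambda$, and we take $y_0=y$. This proves the claim.

By (2.1), on $\Delta_{2\rho}$,

$$
|Rf|\lesssim d/\operatorname{Im}\zeta,\qquad|(Rf)'|\lesssim d/(\operatorname{Im}\zeta)^2. \tag{2.5}
$$

Since $|f|\gtrsim\lambda|S|$,

$$\log|R|\le\log\frac{Cd}{\lambda y_0}+\log^+\frac{y_0}{\operatorname{Im}\zeta}+\log\frac1{|S|}\quad\text{on }\Delta_{2y_0}.$$

The last two terms have bounded averages there, by Lemma 2.3. Now $\log|R|$ is subharmonic and symmetric about the real axis. Averaging over discs of radius $y_0$ gives

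$$|R(\zeta)|\lesssim d/(\lambda y_0)\lesssim d/M\qquad(|\zeta|\le y_0),$$

and (2.3) follows from Cauchy's estimates.

Finally, $R'f=(Rf)'-(Rf)f'/f$ and $|f'/f|\le|S'/S|+3/\operatorname{Im}\zeta$. So (2.4) follows from (2.5) and Lemma 2.3 with $s=\rho$. $\square$

## 3. Lipschitz densities

**Theorem 3.1.** *There is $n_0$, depending only on $p$, such that $\|x_n-x\|_\infty^{p+1}\lesssim d$ for all $x\in\mathcal L$ and $n\ge n_0$.*

The proof occupies this section. We use the notation of Lemma 1.2. After a translation we may assume that

$$H:=\|g\|_\infty=\sigma g(0),\qquad\sigma=\pm1 .$$

We may also assume $H\ge d^{1/(p+1)}$. Then $\varepsilon/H$ is bounded by a negative power of $n$. All $o(\cdot)$ terms below refer to $n\to\infty$ and are uniform in $x$.

Let $w$ and $M$ be the width and mass of the peak of $\sigma g$. Put $a=x(0)$ and $h=m(a,H)$. Lemma 2.2 and (1.1) give

$$
w\lesssim\varepsilon,\qquad w\log(1/w)=o(H),\qquad\sqrt M=o(H),\qquad m(a,\varepsilon)\log n=o(h). \tag{3.1}
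$$

Also $M\le2\int|g|\le4\int x\le8\pi$. Since $g\ge-x$, we have

$$
a<H\ \Longrightarrow\ \sigma=1\ \text{ and }\ \sigma g(t)\ge-a-|t|\ \text{ for all }t. \tag{3.2}
$$

### *A peak on a small background*

Suppose $a\le2\sqrt M$. By (3.1) and (3.2), $\sigma=1$, and Proposition 2.4 applies with

$$\rho=\sqrt M,\qquad\lambda=3\rho,\qquad r=\rho/3.$$

As $w=o(\rho)$, it gives $|R''|\lesssim d/M^2$ on $[-w,w]$.

On this interval $x=o(H)$, and $|Q|=o(H^{p-1})$ by (1.4). Choose $t\in[-w,w]$ with $g(t)\le H/2$. Then

$$P(0)\ge H^{p-1},\qquad P(t)\le\bigl((\tfrac12+o(1))H\bigr)^{p-1},\qquad P(-t)\le\bigl((1+o(1))H\bigr)^{p-1}.$$

Therefore

$$H^{p-1}\lesssim2R(0)-R(t)-R(-t)\lesssim dw^2/M^2=d/H^2,$$

as required.

### *A peak on a substantial background*

Suppose now that $a>2\sqrt M$. Set

$$\rho=\min(a/2,H^\theta),\qquad\lambda=\min(H,3\rho),\qquad r=M/\lambda,\qquad I=[-\rho,\rho].$$

Since $a\le1$, we have $\rho\ge\min(a/2,H)\ge\sqrt M$. Moreover

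$$
w=o(\rho),\qquad w\rho=o(H^2). \tag{3.3}
$$

The first relation follows from $w=\sqrt M\sqrt{w/H}$. The second is clear for $p\ge2$. For $p<2$ it follows from

$$\varepsilon H^{p-3}\le n^{-(p-1)^2/(p+1)} .$$

Thus $w\le r=\max(w,M/(3\rho))\le\rho/2$. Condition (2.2) for $\sigma g$ is trivial if $\lambda=H$. Otherwise $\rho=a/2$ and $a<H$, so it follows from (3.2). Proposition 2.4 therefore applies to $\sigma g$. On $I$ we have $x\asymp a$, and hence $m(x,\varepsilon)\asymp m(a,\varepsilon)$.

Take a smooth $\chi$ supported in $I$, with $0\le\chi\le1$, $\chi=1$ on $[-\rho/2,\rho/2]$, and $|\chi'|\lesssim1/\rho$. Write $P_0=P(0)$ and $h_*=h+P_0^-$, and define

$$
B(t)=D(x_n(t),P_0)\ge0,\qquad Z=\int\chi B\,|k'| .
$$

This integral is finite, because $B\le|P-P_0|\,|x_n-x_n(0)|$ and $x_n$ is Hölder continuous. We shall bound $Z$ from both sides.

**Lemma 3.2.** $Z\gtrsim Hh_*/w$.

**Proof.** Suppose $|t|\le w$ and $\sigma g(t)\le H/2$. Then

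$$H/4\le|x_n(t)-x_n(0)|\le3H,\qquad x_n(t)+x_n(0)\asymp a+H .$$

If $P_0<0$ then $x_n(0)=0$, so $x_n(t)\ge H/4$. Thus $B(t)\gtrsim Hh_*$ by (1.3). Such points $t$ have measure $w/6$, and $|k'(t)|\ge w^{-2}$ at each of them. $\square$

Now put

$$A=\Psi(P)-\Psi(P_0)-x\,(P-P_0).$$

Direct calculation gives

$$
g\,(P-P_0)=A+B,\qquad gP'=A'+x'(P-P_0)\quad\text{a.e.} \tag{3.4}
$$

**Lemma 3.3.** *We have*

$$
J:=\frac1{\rho^2}\int_I|A|+\int_I\frac{|P-P_0|}{|t|}\,dt\ \lesssim\ \frac d{\rho r}+o(Z).
$$

**Proof.** On $I$ we have $|x_n(t)-x_n(0)|\le2H+|t|$. So (1.2) gives

$$
|P^+-P_0|\lesssim h_*(1+|t|/H). \tag{3.5}
$$

Write

$$A=xP^-+\int_{P_0}^{P^+}(\varphi(s)-x)\,ds .$$

Here $\varphi(s)$ lies between $x_n(0)$ and $x_n(t)$, so the integrand has modulus at most $H+\rho$. By (1.5), (3.3) and Lemma 3.2,

$$\frac1{\rho^2}\int_I|A|\lesssim\frac d{\rho^2}+\frac{Hh_*}w\Bigl(\frac w\rho+\frac{w\rho}{H^2}\Bigr)\lesssim\frac d{\rho r}+o(Z).$$

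We split the second integral in $J$ at $|t|=c_1r$. Since $\int_IP^-\lesssim d/a$ and $r\ge w$, (3.5) bounds the outer part by a constant times

$$\frac d{ar}+h_*\Bigl(\log\frac1w+\frac\rho H\Bigr)\lesssim\frac d{\rho r}+o(Z).$$

For the inner part, suppose first that $a<4H$. Then $\lambda\asymp\rho\lesssim H$. By (2.3) and (1.4), the inner part is at most a constant times

$$\frac dM+\frac{r\,m(a,\varepsilon)}\varepsilon\lesssim\frac d{\rho r}+o(Z).$$

If instead $a\ge4H$, then $r=w$, and $x_n\asymp a$ on $I$. By (1.2) and (1.3), $(P-P_0)^2\asymp(h/H)B$ there. The Cauchy–Schwarz inequality bounds the inner part by a constant times

$$(whZ/H)^{1/2}\lesssim(w/H)Z=o(Z).\qquad\square$$

**Lemma 3.4.** $Z\lesssim d/(\rho r)$.

**Proof.** For $Y\in\mathcal T_n$ let $\xi_Y=(Y-Y(0))k\in\mathcal T_n$. By (3.4),

$$g\,\xi_P'=(Ak)'+Bk'+x'(P-P_0)k .$$

The function $Ak$ has the limit $g(0)P'(0)$ at $0$, and so is absolutely continuous on $I$. Split the identity $\int g\xi_R'=0$ by means of $\chi$, and integrate by parts. Since $k'<0$, we obtain

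$$
\begin{aligned}
Z={}&-\int\chi'Ak+\int\chi x'(P-P_0)k-\int\chi g\,\xi_Q'\\
&+\int(1-\chi)g\,(R-R(0))k'+\pi\Lambda(0),
\end{aligned} \tag{3.6}
$$

where $\Lambda=\mathcal C((1-\chi)gR')$. This function extends analytically to $|\zeta|<\rho/2$, with $\Lambda(\bar\zeta)=\overline{\Lambda(\zeta)}$.

The first two terms in (3.6) are $O(J)$. For the third, write $\xi_Q(t)=tk(t)\int_0^1Q'(ut)\,du$. Then (1.4) gives

$$|\xi_Q'(t)|\lesssim\frac{m(a,\varepsilon)}{\varepsilon(|t|+\varepsilon)}\quad\text{on }I .$$

This term is therefore $O(Hm(a,\varepsilon)\,n\log n)=o(Z)$. Since $|R(0)|\lesssim h_*$, the fourth term is

$$O(d/\rho^2+Hh_*/\rho)=O(d/(\rho r))+o(Z).$$

The last term involves $R'$ away from the peak, where we have no direct estimate. We bound it by moving into the complex plane. By (2.1) and (3.4),

$$\Lambda=R'f-\mathcal C(\chi gR'),\qquad\chi gR'=(\chi A)'-\chi'A+\chi x'(P-P_0)-\chi gQ' .$$

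Integrating the term $(\chi A)'$ by parts, we find on $\Delta_\rho$ that

$$(\operatorname{Im}\zeta)^2\,|\mathcal C(\chi gR')|\lesssim\int_I|A|+\rho\int_I|P-P_0|+\rho^2\frac{Hm(a,\varepsilon)}\varepsilon\lesssim\rho^2\bigl(J+o(Z)\bigr).$$

For $s<\rho/2$,

$$\Lambda(0)=\frac1{2\pi}\int\Lambda(se^{iu})(1-e^{2iu})^2\,du,\qquad|1-e^{2iu}|^2=4\sin^2u .$$

Averaging over $\rho/4<s<\rho/2$ and using (2.4) gives

$$|\Lambda(0)|\lesssim\rho^{-4}\iint_{\Delta_{\rho/2}}|\Lambda|(\operatorname{Im}\zeta)^2\lesssim\frac d{\rho r}+J+o(Z).$$

With Lemma 3.3, equation (3.6) now yields $Z\lesssim d/(\rho r)+o(Z)$. For large $n$ the last term may be absorbed. $\square$

**Proof of Theorem 3.1.** Only the case $a>2\sqrt M$ remains. Lemmas 3.2 and 3.4, with $r=Hw/\lambda$, give

$$(a+H)^{p-2}H^3\rho/\lambda\lesssim d .$$

If $\lambda<H$, then $\lambda=3\rho$ and $a<H$, so $H^{p+1}\lesssim d$.

If $\lambda=H$, then $(a+H)^{p-2}H^2\rho\lesssim d$. When $\rho=a/2$ we have $a\gtrsim H$, so the left-hand side is comparable to $a^{p-1}H^2\gtrsim H^{p+1}$. When $\rho=H^\theta$ we have $a+H\le2$, so $(a+H)^{p-2}H^\theta\gtrsim H^{p-1}$, both for $p\ge2$ and for $p<2$. In every case $H^{p+1}\lesssim d$. $\square$

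## 4. Spurious peaks

For the lower bounds we choose the estimate first. We construct $P\in\mathcal T_n$ such that $\varphi(P)$ has a very narrow peak, and then find a much smoother density with exactly the same moments. By Proposition 1.1(ii), its estimate is $\varphi(P)$.

Fix an odd integer $\nu$ with $\nu(q-1)\ge2$. For $0<\alpha<\pi$ write $E=[-\alpha,\alpha]$ and $z(t)=\cos t-\cos\alpha$.

**Definition 4.1.** A *base density* is a function $x^0=\varphi(P^0)$, where $P^0=z^\nu\Theta$ for some $0<\alpha<\pi$ and some strictly positive trigonometric polynomial $\Theta$.

Fix a base density and a point $t_0\in(\alpha,\pi)$. In this section, implied constants may depend on $p$, $x^0$ and $t_0$. Put

$$v=1-\frac{2z}{1-\cos\alpha},\qquad\Omega=v+\sqrt{v^2-1},\qquad\Gamma=\Omega(t_0)^n .$$

For complex $\zeta$ we have $v(\zeta)\in[-1,1]$ exactly when $\zeta\in E+2\pi\mathbb Z$. Off this set we take the branch with $|\Omega|>1$. It is analytic and periodic, and $|\Omega|\asymp e^{|\operatorname{Im}\zeta|}$. At real points off this set $v>1$, so $\Gamma$ grows exponentially with $n$.

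The boundary values $\Omega_\pm$ on $E$ are conjugate and have modulus one. They satisfy

$$
|\Omega_+'|=\frac{|v'|}{\sqrt{1-v^2}}\lesssim z^{-1/2}. \tag{4.1}
$$

**Proposition 4.2.** *Let $n$ be sufficiently large, and suppose*

$$n^{-2}\le\eta\le\tfrac14,\qquad H\ge n^{-1},\qquad H^{p+1}\le\Gamma^{1/10}.$$

*There is a nonnegative Lipschitz function $x=x^0+y+b$ with the following properties.*

(i) *$y$ is supported in $E$, with $\|y\|_\infty\lesssim\eta$ and $\|y'\|_\infty\lesssim n\eta$.*

(ii) *$b$ is supported in an interval of length at most $\Gamma^{-1/5}$ lying within $1/n$ of $t_0$, and $\|b'\|_\infty\lesssim H^{p+1}/\eta^2$.*

(iii) $\max(x_n-x)\gtrsim H$.

**Proof.** Define $w$, $M$ and $\ell$ by

$$H^{p-1}=\eta\Gamma w^2,\qquad M=Hw,\qquad M\Gamma\ell^2=c_2\eta,$$

where $c_2>0$ is a small constant chosen below. Then

$$
M^2\Gamma=H^{p+1}/\eta,\qquad\ell\asymp\eta^{3/4}H^{-(p+1)/4}\Gamma^{-1/4}. \tag{4.2}
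$$

For large $n$ it follows that $w\le\Gamma^{-2/5}$ and $\Gamma^{-1/3}\le\ell\le\frac12\Gamma^{-1/5}$.

*Construction of the peak.* Let $N=n-1-\deg P^0$, and let $T=\frac12(\Omega^N+\Omega^{-N})$. This is the Chebyshev polynomial of degree $N$ evaluated at $v$. Thus $T\in\mathcal T_N$, with $|T|\le1$ on $E$ and $T>0$ off $E$. Also $T\asymp\Gamma$ within $1/n$ of $t_0$. Off $E$ put

$$j(t)=\frac1{T(t)}+\eta\sin^2\frac{t-t_0}2 .$$

On a small fixed neighbourhood $U$ of $t_0$, the function $1/T$ and its first two derivatives are exponentially small. Hence $j''\asymp\eta$ on $U$, and $j$ has its minimum on $U$ at a point $t_1$ exponentially close to $t_0$.

The number $\kappa=j(t_1)+\eta w^2$ is exponentially small, while $j\gtrsim\eta$ off $E\cup U$. So $\{j<\kappa\}$ is an interval of length $O(w)$ containing $t_1$. Define

$$W=T\Bigl(\eta\sin^2\frac{t-t_0}2-\kappa\Bigr),\qquad P=P^0(1+W)\in\mathcal T_n .$$

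Off $E$ we have $P^0<0$ and $P=P^0T(j-\kappa)$. Therefore

$$\varphi(P)=x^0(1+W)^{q-1}+x^*,$$

where the first term is taken to be zero off $E$. The peak $x^*$ is supported in $\{j\le\kappa\}$ and satisfies

$$x^*(t_1)\asymp H,\qquad\int x^*\lesssim M .$$

On $E$ we have $|W|\le2\eta\le\frac12$, and $|W'|\lesssim n\eta z^{-1/2}$ by (4.1). Since $x^0\lesssim z^2$, the function $x^0((1+W)^{q-1}-1)$ obeys the bounds in (i).

*Transfer of moments to $E$.* Fix an even integer $\nu'\ge\nu(q-1)$. Put $\omega=z^{\nu'}$ and $N'=n+\nu'+1$. For $Y\in\mathcal T_n$, the periodic function $Y\omega\Omega^{-N'}$ is analytic off $E+2\pi\mathbb Z$ and vanishes at $\pm i\infty$. Cauchy's formula gives

$$(Y\omega\Omega^{-N'})(t)=\frac1\pi\int_EY(s)\,\omega(s)\operatorname{Im}\bigl(\Omega_+^{-N'}(s)\bigr)k(s-t)\,ds\qquad(t\in U).$$

Hence, for any integrable $\tau$ supported in $U$,

$$
\int Y\omega\Omega^{-N'}\tau=\int Yu\qquad(Y\in\mathcal T_n), \tag{4.3}
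$$

where $u=0$ off $E$, and on $E$

$$u(s)=\frac1\pi\,\omega(s)\operatorname{Im}\bigl(\Omega_+^{-N'}(s)\bigr)\int k(s-t)\tau(t)\,dt .$$

*Smoothing the peak.* Let $\tau_1=x^*\Omega^{N'}/\omega$. This function has mass $O(M\Gamma)$. By translating and scaling a fixed smooth even bump, obtain $\tau_2\ge0$ with the same mass and barycentre as $\tau_1$, supported in an interval of length $2\ell$.

Put $b=\omega\Omega^{-N'}\tau_2$. By (4.2),

$$\|b'\|_\infty\lesssim M/\ell^2\asymp H^{p+1}/\eta^2,$$

which gives (ii).

Now take $\tau=\tau_1-\tau_2$ in (4.3). Its mass and first moment vanish, so Taylor's formula and (4.1) give

$$|u|\le CM\Gamma\ell^2\omega=Cc_2\eta\,\omega,\qquad|u'|\le Cc_2n\eta,$$

with $C$ independent of $c_2$. As $\omega\lesssim x^0$ on $E$, we can fix $c_2$ so that $|u|\le2^{1-q}x^0$. Then

$$x=x^0(1+W)^{q-1}+u+b$$

is nonnegative and satisfies (i).

Equation (4.3) says that $\varphi(P)-x=x^*-b-u$ is orthogonal to $\mathcal T_n$. Thus $x_n=\varphi(P)$. Finally, $x(t_1)=b(t_1)\lesssim n^4\Gamma^{-1/10}=o(H)$, which proves (iii). $\square$

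**Proof of Theorem A.** The upper bound is Theorem 3.1, and convergence for every nonnegative Lipschitz density follows by homogeneity.

For the lower bound with $p\ge2$, apply Proposition 4.2 with $\eta=1/n$ and $H=n^{-2/(p+1)}$. Then $\|x\|_\infty+\|x'\|_\infty\lesssim1$, so a fixed multiple of $x$ lies in $\mathcal L$.

For $p<2$, take $\eta=\frac14$ and $H=n^{1/(p+1)}$. Then $\|x\|_\infty+\|x'\|_\infty\lesssim n$. So $x/(Cn)\in\mathcal L$ for a suitable constant $C$, and its error is at least a constant times $H/n=n^{-p/(p+1)}$. $\square$

**Proof of Theorem B.** Fix $s$, and apply Proposition 4.2 with $\eta=n^{-2}$ and $H^{p+1}=\Gamma^{1/(10s)}$. Then

$$\|y'\|_\infty\lesssim1/n,\qquad\|b'\|_s\lesssim n^4\Gamma^{-1/(10s)} .$$

We have thus obtained, for each large $n$, a density $x$ such that

$$
\|x-x^0\|_{W^{1,s}}=o(1),\qquad\|x_n\|_\infty\ge e^{cn}, \tag{4.4}
$$

where $c>0$ depends on $p$, $s$, $x^0$ and $t_0$. Rescaling proves (i).

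For (ii), let $X$ be the set of nonnegative periodic functions in $\bigcap_{s<\infty}W^{1,s}$ which vanish at $\pi$. It is a closed subset of a Fréchet space.

Base densities are dense in $X$. Indeed, $x\in X$ is the limit of $(x-\delta)^+$ as $\delta\downarrow0$. After mollification we may therefore assume that $x$ is smooth and supported in $(-\alpha,\alpha)$ for some $\alpha<\pi$. Approximate the smooth positive function

$$\bigl(x/z^{\nu(q-1)}+\delta\bigr)^{p-1}$$

in $C^1$ by positive trigonometric polynomials $\Theta$, the quotient being zero off the support of $x$. Then $\varphi(z^\nu\Theta)$ approximates $x+\delta(z^+)^{\nu(q-1)}$ in $C^1$, and we let $\delta\downarrow0$.

Now consider the sets

$$U_j=\{x\in X\setminus\{0\}\mid\|x_n\|_\infty>jA_n\text{ for some }n\ge j\}.$$

Each is open by Proposition 1.1(iii). Each is dense by (4.4), since the densities constructed there lie in $X$ and $\log A_n=o(n)$. The sets

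$$\{x\in X\mid x>0\text{ on }[-\pi+1/j,\pi-1/j]\}$$

are also open and dense, as we see by adding small multiples of $1+\cos t$. By Baire's theorem some $x$ belongs to all of these sets, and it has the required properties. $\square$
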